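# IDENTIFYING INCENTIVES IN ZERO-SUM STOPPING GAMES WITHOUT SMOOTH FIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two opposing players stop a diffusion at observed boundaries, and the time-dependent transfers that make this behavior an equilibrium are unknown. The existing solution covers smooth, separated boundaries and decides the question only within a smooth-fit class. We remove these restrictions. For arbitrary continuous boundaries, which may touch, and a possibly degenerate diffusion, we give a necessary and sufficient test for implementation by bounded Borel transfers and list every implementing pair. The diameter of this set is the mass that an explicit slack measure puts on the touching times. For separated boundaries and Lipschitz payoffs, identification is stable: if play is an $\varepsilon$-equilibrium and the boundaries are known to within $\delta$, one linear solve recovers both transfers to within $O(\delta+\sqrt\varepsilon)$. Both orders are sharp. Uniqueness and the square-root bound also hold for separated closed stopping regions in any dimension.

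## 1 INTRODUCTION

In a game option, the holder may exercise and the writer may cancel, and the payment depends on who acts first (Kifer, 2000). An observer of such a contract may see where each party stops without knowing the payments. The inverse problem is to find the payments under which the two observed rules form a saddle point.

Anonymous (2027), called *the source paper* below, poses this problem for two additive, time-only transfers. Its Theorem 1 reads the transfers off a classical Neumann problem and tests them with global inequalities. That theorem assumes uniform ellipticity, $C^{1+\gamma/2}$ boundaries a positive distance apart, and compatible terminal slopes. Its necessity and uniqueness statements hold only among continuous transfers whose value is piecewise classical, fits smoothly, and lies strictly between the settlements in the continuation region.

A failed test therefore leaves open whether other transfers work, and a passed test leaves open whether the recovered ones are the true ones. We settle both questions using only the saddle property. The contributions are:

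- First, we characterize implementability for all continuous boundary pairs and all bounded Borel transfers (Theorem 1). This includes games whose value has a kink at a boundary.
- Second, we describe all implementing transfers. They are unique for separated boundaries. When the boundaries touch, the players can share an equilibrium slack in different ways, and this is the only ambiguity (Corollaries 1 and 2).
- Finally, we make uniqueness quantitative, with sharp rates under approximate equilibrium and boundary error (Theorem 2), and extend it to any dimension (Theorem 3).

## 2 RELATED WORK

**Stopping games.** The forward problem has a double-obstacle description (Cvitanić & Karatzas, 1996). The closest work on the inverse problem is the source paper, from which we take the model and the three steps of solving, matching and certifying. Its verification uses Schauder theory and the local-time formula of Peskir (2005). Our boundaries are too rough for these tools.

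**Inverse stopping for one agent.** Kruse & Strack (2015; 2019) represent the transfer that implements one barrier through the process reflected at that barrier, and prove uniqueness up to a constant. They need no ellipticity and allow certain jumps in the barrier, but assume a single-crossing condition. The use of reflection, and its comparison with the free process, are their ideas. Our theorems concern two opposing players and assume no single crossing. Wu (2018) treats one agent with two terminal actions.

**Inverse games.** Approximate equilibria serve as data in Bertsimas et al. (2013) and, for bimatrix games, in Barbara et al. (2026). Liu & Lin (2026) study identification in finite-state dynamic games. These works do not cover continuous-time stopping.

**Reflection in moving domains.** We use the Skorokhod map of Burdzy et al. (2009). For the link with Neumann problems, see Burdzy et al. (2004). Approximating reflection by small inward jumps is a known device (see Becherer et al., 2017). Here the jumps are arranged so that every step is controlled by one player's deviation. The proof of Theorem 3 is a probabilistic form of doubling the variables (Crandall et al., 1992).

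## 3 PROBLEM SETUP

**The forward game.** Fix $T<\infty$ and $I=[\underline x,\bar x]$. From $X_t=x$, the state follows
$$dX_s=\mu(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad \mathcal L=\partial_s+\mu\partial_x+\tfrac12\sigma^2\partial_{xx}.$$
Let $\eta$ be its exit time from $(\underline x,\bar x)$. Max chooses $\tau$ and Min chooses $\vartheta$. Both are $[t,T]$-valued stopping times of the augmented filtration of the Brownian increments after $t$, which is that of $X$ when $\sigma>0$. The settlements are
$$L(s,x)=\ell(s,x)+\alpha(s),\qquad U(s,x)=u(s,x)+\beta(s).$$
The game ends at $\zeta=\tau\wedge\vartheta\wedge\eta$, and Min pays Max
$$J_{t,x}(\tau,\vartheta)=\mathbb E\Big[\int_t^\zeta f(s,X_s)\,ds+\Phi\Big].$$
If $\zeta=T$, then $\Phi=h(X_T)$. If $\zeta=\eta<T$, then $\Phi$ is $L$ at $\underline x$ and $U$ at $\bar x$. Otherwise $\Phi=L(\tau,X_\tau)$ when $\tau\le\vartheta$, and $\Phi=U(\vartheta,X_\vartheta)$ when $\vartheta<\tau$.

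A discount rate $\varrho$ is absorbed by multiplying every payoff at time $s$ by $e^{-\varrho s}$. Transfers stay time-only, and deviation gains change by a factor of at most $e^{\varrho T}$. We therefore omit discounting.

**Standing assumptions.** The coefficients $\mu,\sigma$ are bounded, continuous and uniformly Lipschitz in $x$, and $\sigma$ may vanish. The payoffs $f,h$ are continuous, and $\ell,u\in C^{1,2}([0,T]\times I)$. *Transfers* $\alpha,\beta$ are arbitrary bounded Borel functions on $[0,T)$. No order between $L$ and $U$ is assumed.

**Observed behavior.** A *boundary pair* $b=(b_-,b_+)$ consists of continuous functions on $[0,T]$ with $\underline x<b_-\le b_+<\bar x$. Its first-hit rules and their payoff are
$$\tau^*=\inf\{s\ge t:X_s\le b_-(s)\}\wedge T,\qquad \vartheta^*=\inf\{s\ge t:X_s\ge b_+(s)\}\wedge T,$$
$$V(t,x)=J_{t,x}(\tau^*,\vartheta^*).$$

**Definition 1 (Implementation).** *The first-hit rules form an $\varepsilon$-saddle if, for all $(t,x)$, $\tau$ and $\vartheta$,*
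$$J_{t,x}(\tau,\vartheta^*)-\varepsilon\le V(t,x)\le J_{t,x}(\tau^*,\vartheta)+\varepsilon .$$
*The transfers implement $b$ if this holds with $\varepsilon=0$.*

## 4 IMPLEMENTATION OF CONTINUOUS, POSSIBLY TOUCHING BOUNDARIES

Write
$$S_t=[b_-(t),b_+(t)],\qquad Z=\{t:b_-(t)=b_+(t)\},\qquad O=[0,T]\setminus Z.$$
Call an interval $[t,s]$ *separated* if it lies in $O$.

**Step 1: solve a reflected Neumann problem.** On a separated interval, let $Y$ start from $x\in S_t$ and solve
$$dY_r=\mu(r,Y_r)\,dr+\sigma(r,Y_r)\,dW_r+dK^-_r-dK^+_r,\qquad Y_r\in S_r. \tag{1}$$
Here $K^\pm$ are continuous and nondecreasing, start at zero, and increase only when $Y=b_\pm$. For continuous $\varphi$, set
$$N_{t,s}\varphi(x)=\mathbb E\Big[\varphi(Y_s)+\int_t^s f(r,Y_r)\,dr-\int_t^s\ell_x(r,Y_r)\,dK^-_r+\int_t^s u_x(r,Y_r)\,dK^+_r\Big].$$
A *Neumann solution* is a function $v(t,x)$, $x\in S_t$, with three properties: the sections $v(t,\cdot)$ share a modulus of continuity, $v(T,\cdot)=h$, and $v(t,\cdot)=N_{t,s}v(s,\cdot)$ on every separated interval.

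**Lemma 1 (Neumann solutions).** *A Neumann solution exists. It is unique up to adding a function $c(t)$ that is constant on each component of $O$ and has $c(T)=0$. It is jointly continuous over $O$, and $v(t,b_+(t))-v(t,b_-(t))$ is continuous on $[0,T]$. If $Z=\emptyset$, then $v(t,\cdot)=N_{t,T}h$.*

**Step 2: match values.** Fix any Neumann solution and put
$$\alpha^0(t)=(v-\ell)(t,b_-(t)),\qquad \beta^0(t)=(v-u)(t,b_+(t)),$$
with $L^0=\ell+\alpha^0$ and $U^0=u+\beta^0$. Let $V^0$ equal $L^0$ below the strip, $v$ on it, and $U^0$ above it.

**Step 3: test the slack.** Define the extreme residuals
$$R_-(t)=\max_{\underline x\le x\le b_-(t)}(\mathcal L\ell+f)(t,x),\qquad R_+(t)=\min_{b_+(t)\le x\le\bar x}(\mathcal Lu+f)(t,x),$$
and the slack functions
$$M_-(t)=-\alpha^0(t)-\int_0^tR_-\,ds,\qquad M_+(t)=\beta^0(t)+\int_0^tR_+\,ds,\qquad M=M_-+M_+ .$$
The increments of $M_-$ measure the least that Max loses by waiting inside its stopping region, and $M_+$ plays the same role for Min. By Lemma 1, $M$ is continuous. Neither $M$ nor the conditions below depend on the choice of $v$.

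**Theorem 1 (Implementation by arbitrary transfers).** *A boundary pair is implemented by some transfers if and only if:*

*(i) for $t<T$, $L^0\le v\le U^0$ on $S_t$ and $L^0\le U^0$ on $[b_+(t),\bar x]$;*

*(ii) $M_-$ and $M_+$ are nondecreasing on each component of $O$;*

*(iii) $M$ is nondecreasing on $[0,T]$;*

*(iv) $h\le L^0(T,\cdot)$ on $[\underline x,b_-(T)]$ and $h\ge U^0(T,\cdot)$ on $[b_+(T),\bar x]$.*

*In that case, let $\nu=dM$, and let $\nu_-$ be the measure carried by $O$ that equals $dM_-$ on each component. The implementing pairs are exactly*
$$\alpha(t)=\alpha^0(T)+\int_t^TR_-\,ds+(\nu_-+\lambda)\big((t,T]\big),\qquad \beta=\alpha+\beta^0-\alpha^0, \tag{2}$$
*where $\lambda$ ranges over the measures with $0\le\lambda\le\nu|_Z$. For $t<T$, the game value is $V^0+\alpha-\alpha^0$.*

Behavior thus always reveals the total slack $\nu$. It reveals each player's share while the strip is open, and every division is consistent with it while the strip is closed.

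**Corollary 1 (Exact identification).** *Suppose $b$ is implementable. All implementing transfers are continuous and of bounded variation, and they form a set of sup-norm diameter $\nu(Z)$. They are therefore unique if and only if $\nu(Z)=0$. This holds if $Z$ is countable, or if $Z$ is Lebesgue-null and $L^0\le U^0$ on $[0,T)\times I$.*

**Comparison with the source theorem.** Under the source paper's hypotheses, $Z=\emptyset$ and (iii) follows from (ii). Itô's formula along (1) identifies $v$ with the classical Neumann solution. Condition (ii) then becomes its two generator inequalities, $\mathcal LL^0+f\le0$ below the strip and $\mathcal LU^0+f\ge0$ above it. Its order and terminal conditions are stronger versions of (i) and (iv), required by its narrower notion of implementation. In particular, its candidate is the only possible implementing pair among all bounded Borel transfers.

## 5 A BROWNIAN SPECIALIZATION

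One game shows that the new cases occur. Take $T=1$, $I=[-2,2]$, $\mu=f=0$, $\sigma=1$, and
$$\ell=-x^2,\qquad u=x^2,\qquad h(x)=\int_0^x2\max\{1,|y|\}\,dy. \tag{3}$$

**Corollary 2 (A witness game).** *In the game (3):*

*(a) every boundary pair with $b_-\le0\le b_+$ is implementable, and the implementing set has diameter $2\,\mathrm{Leb}(Z)$;*

*(b) for $b_-(s)=-|s-\frac12|^{1/4}$ and $b_+=1$, the implementing transfers are unique, but $V(\frac12,\cdot)$ is not differentiable at $b_-(\frac12)$.*

Part (a) includes nowhere differentiable boundaries and Cantor sets of touching times. Part (b) gives implementable behavior with no smooth-fit implementation.

## 6 FROM EXACT TO APPROXIMATE EQUILIBRIUM

Estimated boundaries have errors, and players may be only nearly optimal. The candidate of Section 4 tolerates both, whether or not it passes the test.

**Theorem 2 (Stable recovery).** *Let $b$ have $Z=\emptyset$, and let $f,h,\mathcal L\ell,\mathcal Lu$ be uniformly Lipschitz in $x$. There are $C,\delta_0>0$, depending only on $b$ and the known model, with the following property. Let $\tilde b$ be a boundary pair with $\|\tilde b-b\|_\infty\le\delta\le\delta_0$. Suppose its first-hit rules form an $\varepsilon$-saddle under transfers $(\alpha,\beta)$, with payoff $V$ and $\varepsilon\le\delta_0^2$. Then, for $t<T$ and $x\in I$,*
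$$|\alpha(t)-\alpha^0(t)|+|\beta(t)-\beta^0(t)|+|V(t,x)-V^0(t,x)|\le C(\delta+\sqrt\varepsilon).$$

**Proposition 1 (Both orders are sharp).** *In the game (3) with $b_\pm=\pm1$, we have $(\alpha^0,\beta^0)=(-1,1)$. For $\varepsilon\le\frac12$, adding $\sqrt{\varepsilon/2}\,(1-t)$ to both transfers leaves the first-hit rules an $\varepsilon$-saddle. For $\delta\le\frac12$, the transfers implementing $\pm(1-\delta)$ are at distance at least $c\delta$ from $(-1,1)$, for an absolute constant $c>0$.*

The square-root bound does not depend on threshold structure. Consider the same game on $\mathbb R^n$ without forced exit, with $\mu,\sigma$ as before. Let $\ell,u\in C^{1,2}$, and let $f,h,\ell,u,\mathcal L\ell,\mathcal Lu$ be bounded, continuous and uniformly Lipschitz in $x$. Max and Min stop on first entering sets $D_-,D_+\subset[0,T]\times\mathbb R^n$.

**Theorem 3 (Identification in any dimension).** *Suppose $D_\pm$ are closed and at positive distance from each other, and all their time slices $D_\pm(t)$ meet one fixed ball. There are $C,\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, any two transfer pairs that make the entry rules an $\varepsilon$-saddle are within $C\sqrt\varepsilon$ in sup norm. In particular, at most one pair implements the regions.*

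## 7 CONCLUSION

The saddle property alone determines the transfers, up to the division of slack at touching times. For separated regions it does so stably, and the exponent $1/2$ is optimal. The explicit test concerns a scalar state and continuous boundaries. For discontinuous regions and in higher dimension we prove uniqueness and stability, but give no existence test.

## REFERENCES

Anonymous. Recovering and certifying incentives in zero-sum stopping games. Submission to ICLR, 2027.

A. Barbara, R. Poiani, M. Bernasconi, and A. Celli. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397, 2026.

D. Becherer, T. Bilarev, and P. Frentrup. Approximating diffusion reflections at elastic boundaries. arXiv:1710.06342, 2017.

D. Bertsimas, V. Gupta, and I. Ch. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. arXiv:1308.3397, 2013.

K. Burdzy, Z.-Q. Chen, and J. Sylvester. The heat equation and reflected Brownian motion in time-dependent domains. *Annals of Probability*, 32, 2004.

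K. Burdzy, W. Kang, and K. Ramanan. The Skorokhod problem in a time-dependent interval. *Stochastic Processes and their Applications*, 119, 2009. arXiv:0712.2863.

M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS*, 27, 1992.

J. Cvitanić and I. Karatzas. Backward stochastic differential equations with reflection and Dynkin games. *Annals of Probability*, 24, 1996.

Y. Kifer. Game options. *Finance and Stochastics*, 4, 2000.

T. Kruse and P. Strack. Optimal stopping with private information. *Journal of Economic Theory*, 159, 2015.

T. Kruse and P. Strack. An inverse optimal stopping problem for diffusion processes. *Mathematics of Operations Research*, 44, 2019.

H. Liu and Z. Lin. What variation identifies payoffs in a dynamic game? arXiv:2609.14069, 2026.

G. Peskir. A change-of-variable formula with local time on curves. *Journal of Theoretical Probability*, 18, 2005.

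Y. Wu. *Dynamic Mechanism Design without Transfers*, Chapter 3. PhD thesis, University of Toronto, 2018.

---

**Appendix outline.** Appendix A constructs the Neumann solution. Appendix B proves Theorem 1 and Corollary 1, Appendix C treats the witness, and Appendix D proves the stability theorems. Throughout, $\Lambda$ is the sum of the Lipschitz constants of $\mu$ and $\sigma$, and $d_0>0$ is the least distance from $b_\pm$ to the endpoints of $I$. Moduli of continuity are taken concave.

## A THE REFLECTED NEUMANN PROBLEM

**The reflected process.** By Burdzy et al. (2009, Corollary 2.4 and Theorem 2.6), the Skorokhod problem between barriers with a positive minimal gap has a unique solution, given by an explicit max–min formula. That formula preserves continuity and is $2$-Lipschitz in the driving path for the sup norm. Picard iteration therefore gives a pathwise unique strong solution of (1), and this solution is strong Markov.

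**Cutoffs.** Given a separated interval, choose $\delta_0\in(0,d_0/2)$ and a smooth $\chi(r,x)\in[0,1]$ with $\chi=0$ for $x\le b_-(r)+2\delta_0$ and $\chi=1$ for $x\ge b_+(r)-2\delta_0$. Set
$$G=(1-\chi)\ell+\chi u,\qquad g=\mathcal LG+f,\qquad Q=(1-2\chi)x .$$
We have $Q_x=1$ near $b_-$ and $Q_x=-1$ near $b_+$. Itô's formula for $Q$ therefore bounds $\mathbb E(K^-_s+K^+_s)$ uniformly in the starting point. Itô's formula for $G$ gives
$$N_{t,s}\varphi(x)-G(t,x)=\mathbb E\Big[\int_t^sg(r,Y_r)\,dr+\varphi(Y_s)-G(s,Y_s)\Big]. \tag{4}$$
The same cutoff serves for all subintervals.

**Proof of Lemma 1.** *Step 1 (a modulus independent of the gap).* Run (1) from $x<y$ with the same noise. Let $\kappa$ be the meeting time, capped at $s$, and let $\Delta=Y^y-Y^x$. After meeting, the paths and the increments of $K^\pm$ agree. Before meeting, $K^{-,y}$ and $K^{+,x}$ do not move. Hence $\Delta\ge0$ and
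$$\mathbb E\big[\Delta_r+K^{-,x}_{r\wedge\kappa}+K^{+,y}_{r\wedge\kappa}\big]\le y-x+\Lambda\int_t^r\mathbb E\Delta_q\,dq .$$
By Gronwall's inequality, the left side is at most $e^{\Lambda T}(y-x)$.

Jensen's inequality now gives $N_{t,s}\varphi$ a modulus of continuity that depends only on $T$, $\Lambda$, $\|\ell_x\|_\infty$, $\|u_x\|_\infty$ and the moduli of $f$ and $\varphi$. Let $\omega_*$ be a common modulus for $h$ and all $N_{t,s}h$. The Markov property gives $N_{t,r}N_{r,s}=N_{t,s}$. We also have
$$N_{t,s}\varphi-N_{t,s}\varphi'=\mathbb E(\varphi-\varphi')(Y_s). \tag{5}$$

*Step 2 (existence).* For $t\in Z$, set $v(t,\cdot)=h$. On a component of $O$ containing $T$, set $v(t,\cdot)=N_{t,T}h$.

Any other component has a right endpoint $t_1\in Z$. Fix $t_0$ in the component and $x_0\in S_{t_0}$. For $t\vee t_0\le s<t_1$, put
$$v_s(t,x)=N_{t,s}h(x)-N_{t_0,s}h(x_0).$$
For $s<s'<t_1$, equation (5) expresses $v_{s'}-v_s$ as a difference of two averages of $N_{s,s'}h-h$ over $S_s$. Thus
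$$|v_{s'}-v_s|\le2\omega_*\big(b_+(s)-b_-(s)\big)\to0\qquad(s\uparrow t_1).$$
The limit $v$ has modulus $\omega_*$ and, by (5), satisfies $v(t,\cdot)=N_{t,r}v(r,\cdot)$.

*Step 3 (uniqueness).* The difference $z$ of two solutions satisfies $z(t,x)=\mathbb Ez(s,Y_s)$. It vanishes on a component containing $T$. On any other component, two values of $z$ differ by at most the oscillation of $z(s,\cdot)$ at any later time $s<t_1$. This oscillation tends to zero as $s\uparrow t_1$, so $z$ is constant there. For $t\in Z$, the set $S_t$ is a single point. Hence $z=c(t)$ as stated, and adding any such $c$ preserves the definition.

*Step 4 (continuity).* Take $r<r'$ in a fixed separated interval, and let $o$ bound the oscillation of $b_\pm$ on $[r,r']$. For $Y$ started at $(r,x)$, Itô's formula gives
$$\mathbb E|Y_{r'}-x|^2\le C(r'-r)+2o\,\mathbb E(K^-_{r'}+K^+_{r'}),$$
which tends to zero uniformly with $r'-r$. Together with (4) and the common spatial modulus, this proves joint continuity over $O$. Finally, $|v(t,b_+(t))-v(t,b_-(t))|\le\omega_*(b_+(t)-b_-(t))$, so this difference is also continuous at points of $Z$. ∎

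## B PROOF OF THE IMPLEMENTATION THEOREM

**Proof roadmap.** Deviations bound the payoff from both sides along processes that jump by $\delta$ at the boundaries. Both processes track the reflected diffusion, which forces the payoff to be a Neumann solution. For the converse, we track the free diffusion by a process that alternates between free and reflected motion. Neither argument differentiates the value.

### B.1 Tracking and deviations

**Lemma 2 (Tracking).** *Let $a>0$. Up to a stopping time $\theta\le T$, let $D$ be a bounded càdlàg adapted process with initial value in $[-a,a]$ and*
$$dD=p\,dr+q\,dW+dB^\uparrow-dB^\downarrow,\qquad |p|+|q|\le\Lambda|D|.$$
*Suppose $B^\uparrow,B^\downarrow$ are nondecreasing with finitely many jumps, $dB^\uparrow$ is carried by $\{r:D_r\le a\}$, and $dB^\downarrow$ is carried by $\{r:D_r\ge-a\}$. Then $\sup_r\mathbb E|D_{r\wedge\theta}|^4\le C(\Lambda,T)a^4$.*

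*Proof.* The $C^2$ function $\phi_a(z)=((|z|-a)^+)^4$ is nonincreasing on $(-\infty,a]$ and nondecreasing on $[-a,\infty)$. So neither the continuous parts nor the jumps of $B^\uparrow,B^\downarrow$ increase $\phi_a(D)$. The remaining drift is at most $C|D|^4\le8C(a^4+\phi_a(D))$. Apply Gronwall's inequality. ∎

**Lemma 3 (Deviation inequalities).** *Suppose the first-hit rules form an $\varepsilon$-saddle.*

*(a) For $t<T$, we have $V\ge L-\varepsilon$ on $I$ and $V\le U+\varepsilon$ on $\{x>b_-(t)\}$. If $t\in Z$, then $|L-U|\le\varepsilon$ at $(t,b_-(t))$.*

*(b) For stopping times $\theta$,*
$$\mathbb E\Big[\int_t^\theta f\,dr+V(\theta,X_\theta)\Big]\ \begin{cases}\le V(t,x)+\varepsilon&\text{if }\theta\le\vartheta^*\wedge\eta,\\ \ge V(t,x)-\varepsilon&\text{if }\theta\le\tau^*\wedge\eta.\end{cases}$$

*(c) If $\varepsilon=0$, the functions $V(t,\cdot)$ share a modulus of continuity on $I$.*

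*Proof.* The function $V$ is bounded and Borel. For $t<T$, it equals $L$ on $\{x\le b_-\}$ and $U$ on $\{x\ge b_+,\ x>b_-\}$.

(a) At interior states, the first two bounds come from stopping at once. They extend to the endpoints by continuity of $L$ and $U$ in $x$. At a touching point, Max obtains $U$ by not stopping, so $U\le L+\varepsilon$. The bound $L\le U+\varepsilon$ follows by letting $x$ decrease to that point.

(b) Let Max wait until $\theta$ and then use its first-hit rule. By the strong Markov property, the displayed expectation is the payoff of this deviation. The same argument applies to Min.

(c) Run $X^x$ and $X^y$ with the same noise. Let $\theta$ be the first time that $X^x\ge b_+$, or $X^y\le b_-$, or either process exits, capped at $T$. By (b),
$$V(t,y)-V(t,x)\le\mathbb E\Big[\int_t^\theta\big(f(r,X^y_r)-f(r,X^x_r)\big)dr+V(\theta,X^y_\theta)-V(\theta,X^x_\theta)\Big].$$
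If $\theta=T$, the last difference is an increment of $h$. For $\theta<T$, part (a) gives three cases.

- If $X^y_\theta\le b_-$, the difference is at most the corresponding increment of $\ell$.
- If $X^y_\theta>b_-$ and $X^x_\theta\ge b_+$, it is at most the increment of $u$.
- Otherwise $X^x_\theta=\underline x$ or $X^y_\theta=\bar x$, and $X^y_\theta-X^x_\theta\ge d_0$. The difference is then at most $2\|V\|_\infty|X^y_\theta-X^x_\theta|/d_0$.

Conclude from $\mathbb E\sup_r|X^y_r-X^x_r|\le C|y-x|$ and Jensen's inequality, and then exchange $x$ and $y$. ∎

### B.2 The two comparison arguments

**Lemma 4 (Restart sandwich).** *Let $[t,s]$ be separated for $b$, with $t<s$, and let $0<\delta\le\delta_0$. Let $\tilde b$ be a boundary pair within $\delta$ of $b$ on $[t,s]$, whose first-hit rules form an $\varepsilon$-saddle with payoff $V$. Put $w=V-G$, and suppose $g$ and $w(s,\cdot)$ have spatial modulus $\omega$. If $x\in S_t$, $\tilde x\in[\tilde b_-(t),\tilde b_+(t)]$ and $|x-\tilde x|\le\delta$, then*
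$$\big|w(t,\tilde x)-\big(N_{t,s}[V(s,\cdot)](x)-G(t,x)\big)\big|\le C\big(\omega(\delta)+\varepsilon/\delta\big).$$
*The constant depends only on the known model and the cutoff.*

*Proof. Step 1 (a restarted process).* Let $\Xi$ start at $\tilde x$ and follow the state equation, with two modifications before time $s$:

- on reaching $\tilde b_--\delta$, it jumps up to $\tilde b_-$;
- on reaching $\tilde b_+$, it jumps down to $\tilde b_+-\delta$.

It stays in $[b_--2\delta,b_++2\delta]$, which lies in the interior of $I$. Each jump raises $Q(r,\Xi_r)$ by exactly $\delta$. Let $n$ be the number of jumps. Itô's formula up to the $j$th jump gives
$$\delta\,\mathbb E(n\wedge j)\le2\|Q\|_\infty+T\|\mathcal LQ\|_\infty ,$$
with norms taken over $[t,s]\times I$. Hence $\mathbb En\le C/\delta$.

*Step 2 (the payoff along this process).* Each leg between jumps ends no later than Min's first hit. Apply Lemma 3(b) at the start of the leg, using the strong Markov property and Itô's formula for $G$. The conditional expected increment of $w(r,\Xi_r)+\int_t^r g$ over the leg is then at most $\varepsilon$.

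At an upward jump, $w$ equals $\alpha(r)$ both before and after. At a downward jump, it goes from $\beta(r)$ to at most $\beta(r)+\varepsilon$, by Lemma 3(a). Since $w$ and $g$ are bounded, we may sum over legs and jumps:
$$\mathbb E\Big[\int_t^sg(r,\Xi_r)\,dr+w(s,\Xi_s)\Big]\le w(t,\tilde x)+\varepsilon(1+2\mathbb En). \tag{6}$$

*Step 3 (comparison with reflection).* Let $Y$ solve (1) from $x$ with the same noise, and put $D=\Xi-Y$. After an upward jump $D\le2\delta$, and after a downward jump $D\ge-2\delta$. The process $K^+$ raises $D$ only when $Y=b_+$, where $D\le2\delta$. The process $K^-$ lowers $D$ only when $Y=b_-$, where $D\ge-2\delta$.

Lemma 2 gives $\mathbb E|D_r|\le C\delta$. Replacing $\Xi$ by $Y$ in (6) therefore costs at most $C\omega(\delta)$. By (4), this is the required lower bound on $w(t,\tilde x)$.

*Step 4 (the other side).* Now let $\Xi$ jump from $\tilde b_-$ to $\tilde b_-+\delta$ and from $\tilde b_++\delta$ to $\tilde b_+$. Each leg ends no later than Max's first hit, so the second inequality of Lemma 3(b) applies. Upward jumps lower $w$ by at most $\varepsilon$, and downward jumps leave it unchanged. Thus (6) holds with the inequality and the sign of $\varepsilon$ reversed. Steps 1 and 3 are unchanged. ∎

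**Lemma 5 (Verification without smooth fit).** *Let $v$ be a Neumann solution for which $M_-$ and $M_+$ are continuous and nondecreasing on all of $[0,T]$. Then $V^0$ satisfies both inequalities of Lemma 3(b) with $\varepsilon=0$.*

*Proof.* We prove the first inequality. The second follows by reversing the state axis and the signs of the payoffs.

The functions $\alpha^0,\beta^0$ are continuous by hypothesis. Hence $V^0$ is continuous on $[0,T]\times I$. Over $O$ this is Lemma 1, and at touching times it follows from the common spatial modulus.

*Step 1 (localization).* Let $\vartheta_d$ be the first time $X\ge b_+-d$, capped at $T$. Since $\vartheta_d\uparrow\vartheta^*$ as $d\downarrow0$, bounded convergence lets us assume $\theta\le\vartheta_d\wedge\eta$.

Partition $[t,T]$ into cells on which $b_+-b_-$ oscillates by less than $d$. Write $H_r=\int_t^rf+V^0(r,X_r)$. It suffices to show, for each cell $[t',s]$, that
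$$\mathbb E\big[(H_{\theta\wedge s}-H_{t'})\mathbf 1_{\{\theta>t'\}}\big]\le0. \tag{7}$$

If the cell meets $Z$, its gap is less than $d$ throughout. Then $X\le b_+-d<b_-$ up to $\theta\wedge s$, so $V^0=L^0$ along the path. The finite-variation part of $dH$ is $(\mathcal L\ell+f)\,dr+d\alpha^0\le-dM_-\le0$, and (7) follows.

*Step 2 (a shadow process).* Otherwise the cell is separated. Put $w=V^0-G$ and fix $\delta>0$. On $\{\theta>t'\}$, define $\Xi$ from $t'$ to $\theta\wedge s$ by alternating two phases, beginning with the first.

- In a *free phase*, $\Xi=X$. The phase ends as soon as $X\ge b_--\delta$.
- In a *reflected phase*, $\Xi$ starts from $\max\{X,b_-\}$ and solves (1) with the same noise as $X$. The phase ends as soon as both $\Xi=b_-$ and $X\le b_--2\delta$. Then $\Xi$ jumps back to $X$.

Each full cycle requires the continuous path $X-b_-$ to cross $[-2\delta,-\delta]$, so there are finitely many phases.

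Every jump joins two points of $\{x\le b_-\}$, where $w=\alpha^0$. So $w(r,\Xi_r)+\int_{t'}^rg(q,\Xi_q)\,dq$ does not jump. In free phases it is nonincreasing, because $d\alpha^0+g\,dr\le-dM_-$. In reflected phases it is a bounded continuous martingale, by (4) and the Markov property. Optional sampling and bounded convergence give
$$\mathbb E\Big[\Big(w(\theta\wedge s,\Xi_{\theta\wedge s})+\int_{t'}^{\theta\wedge s}g(r,\Xi_r)\,dr-w(t',X_{t'})\Big)\mathbf 1_{\{\theta>t'\}}\Big]\le0. \tag{8}$$

*Step 3 (removing the shadow).* Put $D=\Xi-X$. After each jump, $0\le D\le\delta$. Within a reflected phase, $K^-$ raises $D$ only when $\Xi=b_-$ and $X\ge b_--2\delta$, so $D\le2\delta$. The process $K^+$ lowers $D$ only when $\Xi=b_+\ge X$, so $D\ge0$.

Lemma 2 therefore applies with $a=2\delta$. Since $w$ and $g$ are uniformly continuous, letting $\delta\downarrow0$ gives (8) with $X$ in place of $\Xi$. Adding Itô's formula for $G$ gives (7). ∎

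### B.3 Proof of Theorem 1

*Step 1 (an implementing value is a Neumann solution).* Let $(\alpha,\beta)$ implement $b$. By Lemma 3(c), we may apply Lemma 4 with $\tilde b=b$, $\tilde x=x$ and $\varepsilon=0$. Letting $\delta\downarrow0$ shows that $V$, restricted to the strip, is a Neumann solution.

By Lemma 1, $V=v+c(t)$ there. Lemma 3(a) gives $V=L=U$ at touching points. Hence
$$\alpha=\alpha^0+c,\qquad \beta=\beta^0+c\qquad\text{on }[0,T).$$
Condition (i) follows from Lemma 3(a) and continuity in $x$. Extend the transfers by $\alpha(T)=\alpha^0(T)$ and $\beta(T)=\beta^0(T)$, and set
$$m_-(t)=-\alpha(t)-\int_0^tR_-\,ds,\qquad m_+(t)=\beta(t)+\int_0^tR_+\,ds .$$
Then $m_-+m_+=M$ on $[0,T]$.

*Step 2 (monotonicity before the horizon).* Fix $0<d\le d_0/4$. Take $t<s<T$ so close that $s-t\le d$ and $b_-$ oscillates by less than $d$ on $[t,s]$. For $x\in[\underline x+2d,b_-(t)-2d]$, let $\theta$ be the first time $|X-x|=d$, capped at $s$. A fourth-moment bound gives $\mathbb P(\theta<s)\le C_d(s-t)^2$.

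Up to $\theta$, the state stays strictly inside Max's stopping region. Max cannot gain by stopping at $\theta$, so Itô's formula for $\ell$ yields
$$\alpha(t)\ge\mathbb E\Big[\alpha(\theta)+\int_t^\theta(\mathcal L\ell+f)(r,X_r)\,dr\Big].$$
Choose $x$ within $2d$ of a maximizer in the definition of $R_-(t)$. The function $\alpha$ is bounded, and $\mathcal L\ell+f$ and $R_-$ are uniformly continuous. Therefore
$$m_-(s)-m_-(t)\ge-e(d)(s-t)-C'_d(s-t)^2,$$
where $e(d)$ and $C_d'$ do not depend on $t,s$, and $e(d)\to0$ as $d\to0$.

Sum over partitions with vanishing mesh, and then let $d\downarrow0$. This shows that $m_-$ is nondecreasing on $[0,T)$. The same deviation by Min, strictly above $b_+$, shows that $m_+$ is nondecreasing there.

*Step 3 (the horizon and the remaining conditions).* By Step 2, the limits $\alpha(T-)$ and $\beta(T-)$ exist. Use the same deviations with $s=T$, and let $t\uparrow T$. By continuity in $x$,
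$$\ell(T,x)+\alpha(T-)\ge h(x)\quad(x\le b_-(T)),\qquad u(T,x)+\beta(T-)\le h(x)\quad(x\ge b_+(T)). \tag{9}$$
At $x=b_\pm(T)$, these read $\alpha(T-)\ge\alpha(T)$ and $\beta(T-)\le\beta(T)$. So $m_\pm$ are nondecreasing on $[0,T]$, which proves (iii).

Their sum $M$ is continuous, so each of them is continuous. In particular, (9) is condition (iv). On each component of $O$, the functions $m_\pm$ and $M_\pm$ differ by constants. This gives (ii) and $dm_-|_O=\nu_-$. Finally, $\lambda=dm_-|_Z$ satisfies $0\le\lambda\le\nu|_Z$, and integrating $dm_-=\nu_-+\lambda$ gives (2).

*Step 4 (sufficiency).* Assume (i)–(iv). By (ii), $0\le\nu_-\le\nu|_O$, and $\nu$ is finite and has no atoms. So any admissible $\lambda$ defines continuous transfers through (2).

The function $c=\alpha-\alpha^0$ is constant on components of $O$ and vanishes at $T$. Replace $v$ by the Neumann solution $v+c$, so that $(\alpha,\beta)=(\alpha^0,\beta^0)$. Now
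$$dM_-=\nu_-+\lambda\ge0,\qquad dM_+=\nu-\nu_--\lambda\ge0,$$
and Lemma 5 applies.

Let $t<T$. Under $(\tau,\vartheta^*)$, we have $\Phi\le V^0(\zeta,X_\zeta)$ in every case:

- if Max stops, including at a tie, this follows from (i);
- if Min stops first or the state exits, equality holds;
- if $\zeta=T$, then $X_T\le b_+(T)$, and it follows from (iv) and $v(T,\cdot)=h$.

Hence $J_{t,x}(\tau,\vartheta^*)\le V^0(t,x)$.

Under $(\tau^*,\vartheta)$, Min can stop first only above $b_-$, where $U\ge V^0$ by (i). Max's stop and forced exit give equality. At the horizon, $X_T\ge b_-(T)$, where $h\ge V^0$. Hence $J_{t,x}(\tau^*,\vartheta)\ge V^0(t,x)$. These two bounds give the saddle property and the value. ∎

**Proof of Corollary 1.** Continuity, bounded variation and the diameter follow from (2) and the identity $\beta^0-\alpha^0=M-\int_0^\cdot(R_+-R_-)$. The diameter is attained by $\lambda=0$ and $\lambda=\nu|_Z$ at $t=0$. Since $\nu$ has no atoms, it vanishes on countable sets.

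Suppose $L^0\le U^0$ on $[0,T)\times I$. The inequality extends to $T$, because $\beta^0-\alpha^0$ is continuous. For $t\in Z$ it is an equality at the touching point, so $\beta^0(t)-\alpha^0(t)=\max_I(\ell-u)(t,\cdot)$. The right side is Lipschitz in $t$. Thus $\nu([t,s])\le C(s-t)$ for $t\le s$ in $Z$. A compact null set $Z$ can be covered by finitely many such intervals of arbitrarily small total length, so $\nu(Z)=0$. ∎

## C PROOFS FOR THE WITNESS

**Proof of Corollary 2.** *Step 1 (implementation).* Here $R_-=-1$ and $R_+=1$. On a separated interval, Itô's formula for $\ell$ and $u$ gives
$$N_{t,s}\varphi-\ell=\mathbb E\Big[(\varphi-\ell)(Y_s)-(s-t)+\int_t^s4b_+\,dK^+\Big], \tag{10}$$
$$N_{t,s}\varphi-u=\mathbb E\Big[(\varphi-u)(Y_s)+(s-t)+\int_t^s4b_-\,dK^-\Big]. \tag{11}$$
In the coupling of Appendix A, raising the starting point raises $Y$ and $dK^+$ and lowers $dK^-$. Both $h-\ell$ and $h-u$ are nondecreasing, and $b_-\le0\le b_+$. So $N_{t,s}h-\ell$ and $N_{t,s}h-u$ are nondecreasing. By the construction in Lemma 1, so are $v-\ell$ and $v-u$.

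This gives $L^0\le v\le U^0$ on the strip. Above it, $U^0-L^0$ is increasing, so (i) holds. Equations (10) and (11) with $\varphi=v(s,\cdot)$ give
$$\alpha^0(t)\ge\alpha^0(s)-(s-t),\qquad \beta^0(t)\le\beta^0(s)+(s-t),$$
which is (ii). Monotonicity of $h-\ell$ and $h-u$ gives (iv).

For $t\in Z$, we have $b_\pm(t)=0$ and $M(t)=2t$. Thus $M$ is nondecreasing on $Z$ and, by continuity, on the closure of each component of $O$. This proves (iii). The measures $\nu$ and $2\,\mathrm{Leb}$ agree on every interval with endpoints in $Z$. Removing the gaps of $Z$ from its convex hull gives $\nu(Z)=2\,\mathrm{Leb}(Z)$.

*Step 2 (failure of smooth fit).* In (b), $Z=\emptyset$, so the transfers are unique and $V(t,\cdot)=N_{t,1}h$ on $S_t$. Let $E$ be the event that $B_s=W_s-W_{1/2}$ lies in $(b_-(s),\frac12)$ for all $s\in(\frac12,1]$. The law of the iterated logarithm near $s=\frac12$, followed by the Markov property and the full support of Brownian motion, gives $\mathbb P(E)>0$.

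For $0<y<\frac12$, the reflected paths from $(\frac12,0)$ and $(\frac12,y)$ equal $B$ and $B+y$ on $E$. Also $(h-\ell)'\ge\frac14$ on $[b_-(1),1]$. By (10) and the monotone coupling,
$$(V-L)(\tfrac12,y)\ge\mathbb P(E)\,y/4 .$$
Since $(V-L)(\frac12,y)=0$ for $y\le0$, the value has a kink at $0$. ∎

**Proof of Proposition 1.** *Step 1 (boundary error).* Take boundaries $\pm a$ with $a=1-\delta$. Both boundary slopes equal $2a$, so $N_{t,s}$ fixes the function $2ax$. Since $h=2x$ on the strip, (5) gives $v(t,x)=2ax+2\delta\,\mathbb EY_1$. For $\delta=0$, this yields $(\alpha^0,\beta^0)=(-1,1)$ and $V^0=h$.

In general, the lower transfer at time $0$ is
$$-1+\delta^2+2\delta\,\mathbb E[Y_1+a],\qquad Y_0=-a.$$
By Brownian scaling, the expectation is a positive continuous function of $a\in[\frac12,1]$. This proves the last claim.

*Step 2 (the perturbed payoff).* Return to $b_\pm=\pm1$, and add $\gamma(1-t)$ to both transfers, where $\gamma=\sqrt{\varepsilon/2}\le\frac12$. Let $\zeta_t$ be the first time from $t$ on at which $|X|\ge1$, capped at $1$. Then
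$$V=h+\gamma(1-t-q),\qquad q(t,x)=\mathbb E[\zeta_t-t].$$
With $p(x)=(1-x^2)^+$, Itô's formula gives $q=p-z$, where
$$z(t,x)=\mathbb E\big[p(X_1)\mathbf 1\{|X|<1\text{ on }[t,1]\}\big]\ge0.$$
Both $\zeta_t$ and this indicator are pathwise nondecreasing in $t$. By the strong Markov property, $s+q(s,X_s)$ and $z(s,X_s)$ satisfy the submartingale inequality at all stopping times.

*Step 3 (Max's gain).* The function $h$ is concave on $[-2,1]$, so $V(s,X_s)$ is a supermartingale up to $\vartheta^*\wedge\eta$. On $[-1,1]$,
$$V-L\ge(x+1)^2-2\gamma(x+1)\ge-\gamma^2,$$
and $V\ge L$ elsewhere. So Max gains at most $\gamma^2$.

*Step 4 (Min's gain).* Put $k(x)=\int_1^{x\vee1}(2\gamma+1-y)^+dy$, so that $0\le k\le2\gamma^2$. The function $h-\gamma p+k$ is $C^1$ and piecewise $C^2$ on $[-1,2]$, with second derivative at least $2\gamma$. Therefore
$$V+k=(h-\gamma p+k)+\gamma(1-t)+\gamma z$$
is a submartingale along $X$ up to $\tau^*\wedge\eta$. Since $V\le U$, Min gains at most $2\gamma^2=\varepsilon$. ∎

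## D PROOFS OF THE STABILITY THEOREMS

**Proof of Theorem 2.** Use one cutoff on $[0,T]$. The functions $h-G(T,\cdot)$ and
$$g=f+(1-\chi)\mathcal L\ell+\chi\mathcal Lu+(u-\ell)\mathcal L\chi+\sigma^2\chi_x(u-\ell)_x$$
are uniformly Lipschitz in $x$.

Given $t<T$ and $y\in I$, let $x$ and $\tilde x$ be the projections of $y$ onto the two strips, so that $|x-\tilde x|\le\delta$. The functions $V^0-G$ and $V-G$ take the same values at $y$ as at $x$ and $\tilde x$, respectively. Lemma 4 with $s=T$ therefore gives
$$|V-V^0|(t,y)\le C(\delta'+\varepsilon/\delta')\qquad\text{for every positive }\delta'\in[\delta,\delta_0].$$
Take $\delta'=\max\{\delta,\sqrt\varepsilon\}$, or let $\delta'\downarrow0$ if both vanish. The choices $y=\underline x$ and $y=\bar x$ bound the two transfers. ∎

**Proof of Theorem 3.** Let the two pairs be $(\alpha,\beta)$ and $(\alpha',\beta')$, with payoffs $V$ and $V'$. Fix $d\in(0,1]$ with $4d\le\operatorname{dist}(D_-,D_+)$, and put $\varepsilon_0=d^2$. Take $\delta\in(0,d]$ with $\varepsilon\le\delta^2$. Constants below depend on neither $\delta$ nor the transfers.

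*Step 1 (preliminary bounds).* Lemma 3(a) and (b) hold with the same proofs, with $\{x>b_-\}$ replaced by the complement of $D_-$. The proof of (c) now has no exit case and uses the $\varepsilon$-saddle property three times. It gives
$$V(t,y)-V(t,x)\le C|y-x|+3\varepsilon. \tag{12}$$
Put $a_-=\alpha'-\alpha$, $a_+=\beta'-\beta$, and
$$A(t)=\sup_{t\le r<T}\max\{a_-(r),a_+(r),0\},\qquad A(T)=0.$$
Both payoffs come from the same stopping rules, so $V'(t,\cdot)-V(t,\cdot)\le A(t)$.

*Step 2 (exposed points).* Choose a grid $0=t_0<\dots<t_N=T$ of mesh at most $d$, and define the clock $k(t)=t+\#\{j\ge1:t_j\le t\}$. For each cell $[t_j,t_{j+1})$, pick centers $o_-\in D_+(t_j)$ and $o_+\in D_-(t_j)$ in the fixed ball. For $t$ in that cell, set
$$\psi_\pm(x)=\sqrt{1+|x-o_\pm|^2},\qquad \rho_\pm(t)=\min_{D_\pm(t)}\psi_\pm .$$
The functions $\rho_\pm$ are bounded, and they are lower semicontinuous on each cell. Also $\operatorname{dist}(o_\pm,D_\pm(t))\ge3d$.

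Let $z$ attain one of these minima, and let $z^\delta$ be $z$ moved a distance $\delta$ toward the corresponding center. Then
$$\psi_\pm(z^\delta)\le\rho_\pm(t)-c_0\delta,\qquad c_0=2d/\sqrt{1+4d^2}. \tag{13}$$

*Step 3 (one comparison).* Fix $t\in[t_j,t_{j+1})$, and take the minimizer $z\in D_-(t)$. Start $X$ at $z$ and $X'$ at $z^\delta$, with the same noise. Let $\theta$ be the earliest of four times: $t_{j+1}$, the entry of $X'$ into $D_-$, the first time $|X'-X|=2\delta$, and the first time $|X-z|=d$. Up to $\theta$, the process $X$ stays outside $D_+$. Define
$$E=\{\theta<t_{j+1},\ X'_\theta\in D_-(\theta)\},\qquad \bar k=\mathbb E[k(\theta)-k(t)].$$

We first show that $\mathbb P(E^c)\le C\bar k$. The clock gives $\mathbb P(\theta=t_{j+1})\le\bar k$. Itô's formula for $|X-z|^2$ gives $d^2\,\mathbb P(|X_\theta-z|=d)\le C\,\mathbb E(\theta-t)$. Before $\theta$, the drift of $((|X'-X|-\delta)^+)^4$ is at most $C\delta^4$, so $\mathbb P(|X'_\theta-X_\theta|=2\delta)\le C\,\mathbb E(\theta-t)$.

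Now apply Lemma 3(a) and (b) to $V$ along $X$ and to $V'$ along $X'$, and subtract Itô's formula for $\ell$. Since $\mathcal L\ell+f$ is Lipschitz,
$$a_-(t)\le3\varepsilon+C\delta\bar k+\mathbb E\big[(V'-\ell)(\theta,X'_\theta)-(V-\ell)(\theta,X_\theta)\big].$$
On $E$, the bracket is at most $a_-(\theta)+\varepsilon$. Off $E$, Step 1 bounds it by $A(\theta)+C\delta$. Hence
$$a_-(t)\le4\delta^2+\mathbb E\big[a_-(\theta)\mathbf 1_E+A(\theta)\mathbf 1_{E^c}\big]+C\delta\bar k. \tag{14}$$
The function $\psi_-$ is positive and has bounded first and second derivatives. Itô's formula for $\psi_-(X')$ and (13) give
$$\mathbb E[\rho_-(\theta)\mathbf 1_E]\le\rho_-(t)-c_0\delta+C\bar k. \tag{15}$$

For the other owner, take the minimizer $z\in D_+(t)$, and start $X'$ at $z$ and $X$ at $z^\delta$. In the definitions of $\theta$ and $E$, use the entry of $X$ into $D_+$ and the distance $|X'-z|$. Then $X'$ stays outside $D_-$. The same argument, with $u$ in place of $\ell$ and $\psi_+(X)$ in place of $\psi_-(X')$, gives (14) and (15) for $a_+$ and $\rho_+$.

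*Step 4 (a maximum principle).* Put $\tilde a_\pm=a_\pm-(5\delta/c_0)\rho_\pm$, and define $\tilde A$ from $\tilde a_\pm$ as $A$ was defined from $a_\pm$. Then $A\le\tilde A+C\delta$. Combining (14), (15) and $\mathbb P(E^c)\le C\bar k$ gives, for some constant $C_1$,
$$\tilde a_\pm(t)\le-\delta^2+\mathbb E\tilde A(\theta)+C_1\delta\,\mathbb E[k(\theta)-k(t)]. \tag{16}$$
Let
$$B=\sup_{t<T}\big\{\max\{\tilde a_-(t),\tilde a_+(t)\}-C_1\delta\,(k(T)-k(t))\big\},$$
which is finite because the transfers are bounded. Since $k$ is increasing, $\tilde A(r)\le B^++C_1\delta(k(T)-k(r))$ for all $r\le T$. Substituting this into (16) gives $B\le B^+-\delta^2$, which forces $B<0$.

Hence $a_\pm\le C\delta$, and exchanging the two pairs gives $|a_\pm|\le C\delta$. Take $\delta=\sqrt\varepsilon$, or let $\delta\downarrow0$ when $\varepsilon=0$. ∎
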